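# Limits of Momentum without Sample Reuse under Additive Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized error feedback converges at rates near $T^{-1/4}$, $T^{-2/7}$ or $T^{-1/3}$, depending on its momentum (Sadiev et al., 2025a). The known lower bounds with these exponents use noise that changes with the query point. We study additive isotropic Gaussian noise, under which every sample loss is smooth and has the exact Hessian.

For randomized first-order algorithms in high dimension that evaluate one gradient per sample, we prove that finding an $\varepsilon$-stationary point takes $\Omega(\varepsilon^{-4})$ queries when the gradient is Lipschitz, and $\Omega(\varepsilon^{-7/2})$ when the Hessian is Lipschitz too. If such an algorithm also receives $H$ exact Hessians but no function values, and only the gradient is assumed Lipschitz, the optimal number of gradients is
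$$\Theta\left(\varepsilon^{-2}+\frac{\varepsilon^{-6}}{\varepsilon^{-2}+H}\right).$$
It therefore needs $\Omega(\varepsilon^{-3})$ queries in total. In contrast, normalized EF21 with STORM momentum, which uses each sample twice, needs only $\tilde O(\varepsilon^{-2})$ rounds under the same noise, with parameter-agnostic stepsizes.

## 1 Introduction

Error feedback lets clients compress their messages without losing convergence. Sadiev et al. (2025a) combine it with normalization and five momentum updates. To reach $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$, their methods use $\tilde O(\varepsilon^{-4})$ rounds with Polyak momentum and $\tilde O(\varepsilon^{-7/2})$ with Implicit Gradient Transport (IGT). They use $\tilde O(\varepsilon^{-3})$ rounds with STORM momentum or either of two Hessian corrections.

None of these exponents improves when the variance $\sigma_h^2$ of the stochastic Hessian is zero. Yet in their model this case is very special. The stochastic gradient and Hessian are derivatives of one sample loss. For twice continuously differentiable losses, $\sigma_h=0$ therefore forces
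$$\nabla f(x;\xi)=\nabla f(x)+\xi ,$$
with noise that does not depend on $x$. Are the rates then pessimistic?

Existing lower bounds do not answer this question. Their noise hides a direction that depends on the query point. Their second-order versions also need noise in the Hessian, and they vanish at $\sigma_h=0$.

We show that the answer depends on whether a sample is used at two points. Without such reuse, all three exponents persist, even for Gaussian noise of known covariance. With it, the rate becomes $\tilde O(T^{-1/2})$.

## 2 Contributions

- **First-order lower bounds under additive noise.** Theorem 1 gives the bounds $\varepsilon^{-4}$ and $\varepsilon^{-7/2}$ for all randomized first-order algorithms that do not reuse samples, in high dimension. Exact function values do not help, and neither does a limited amount of reuse. Arjevani et al. (2023) asked whether mean-squared smoothness permits an improvement over $\varepsilon^{-4}$ with one query per sample. Theorem 1 shows that it does not.

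- **The exact trade-off between gradients and Hessians.** For functions with Lipschitz gradient, Theorems 2 and 3 determine up to constants how many stochastic gradients are needed for each budget of exact Hessians. Here the algorithm uses neither sample reuse nor function values.

- **A separation between momentum variants.** Theorem 4 gives STORM momentum a parameter-agnostic $\tilde O(T^{-1/2})$ rate under additive noise and contractive compression. On functions with Lipschitz gradient, it thus beats every method based on fresh gradients and exact Hessians by a factor of nearly $1/\varepsilon$.

**Table 1.** Round complexity as $\varepsilon\to0$, with $O(1)$ queries per client per round. Each lower bound covers all algorithms that use the stated queries, which are defined in Section 4.2.

| Queries | Lipschitz Hessian | Variant | Sadiev et al. (2025a) | This work, additive noise |
|---|---|---|---|---|
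| single | no | SGDM | $\tilde O(\varepsilon^{-4})$ | $\Omega\big(\Delta L\sigma^2/(n\varepsilon^4)\big)$ |
| single | yes | IGT | $\tilde O(\varepsilon^{-7/2})$ | $\Omega\big(\Delta\sqrt{L_h}\sigma^2/(n\varepsilon^{7/2})\big)$ |
| single, Hessian | no | RHM | $\tilde O(\varepsilon^{-3})$ | $\Omega\big(\Delta L\sigma/(n\varepsilon^3)\big)$ |
| single, Hessian | yes | HM | $\tilde O(\varepsilon^{-3})$ | $\tilde O(\varepsilon^{-2})$, using RHM |
| paired | no | MVR | $\tilde O(\varepsilon^{-3})$ | $\tilde O(\varepsilon^{-2})$ |

## 3 Related Work

**Error feedback and momentum.** EF21 is due to Richtárik et al. (2021), and its momentum versions to Fatkhullin et al. (2023). The faster updates used by Sadiev et al. (2025a) come from Cutkosky and Orabona (2019), Cutkosky and Mehta (2020), Tran and Cutkosky (2022), and Salehkaleybar et al. (2022). It is known that the leading term for two-point variance reduction depends only on the smoothness of the noise (Arjevani et al., 2020, Appendix B). Theorem 4 carries this observation over to normalized EF21.

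**First-order lower bounds.** Carmon et al. (2020) developed the randomly rotated chain from which our construction starts. Arjevani et al. (2023) proved $\Omega(\varepsilon^{-4})$ under bounded variance and $\Omega(\varepsilon^{-3})$ under mean-squared smoothness. Both bounds allow sample reuse, so neither can hold in that form for additive noise. Arjevani et al. (2020) proved $\Omega(\varepsilon^{-7/2})$ for Lipschitz Hessians, also with point-dependent noise. The bounds of Drori and Shamir (2020) concern SGD and its variants.

**Second-order lower bounds.** Arjevani et al. (2020) obtain the leading term $\Delta\sigma\sigma_h/\varepsilon^3$. Sadiev et al. (2025b) prove an upper bound with leading term $\Delta\sigma(L+\sigma_h)/\varepsilon^3$, which matches it when $L\le\sigma_h$. Chen et al. (2026) prove $\tilde\Omega(\varepsilon^{-3})$ for smooth sample losses by bounding the information gained at each stage of a chain, as we also do. Their constant vanishes with the Hessian noise. Wu et al. (2026) study gradient–Hessian trade-offs without noise.

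**Oscillating perturbations.** We build a function with a prescribed Hessian distribution by adding plane waves of rapidly increasing frequency. This device comes from convex integration (Nash, 1954; Müller and Šverák, 2003).

## 4 Preliminaries

### 4.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive universal constants that may change between lines, and $\tilde O$ hides logarithms. We set $0/\|0\|=0$.

### 4.2 Problem Formulation

There are $n$ clients, and the objective is $f=\frac1n\sum_{i=1}^n f_i$ on $\mathbb R^d$. Client $i$ has sample losses
$$f_i(x;\xi)=f_i(x)+\langle\xi,x\rangle .$$
It can make three kinds of query. Each single or paired query draws a new independent $\xi$.

- A **single** query at $x$ returns $\nabla f_i(x)+\xi$.
- A **paired** query at $(x,x')$ returns $\nabla f_i(x)+\xi$ and $\nabla f_i(x')+\xi$.
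- A **Hessian** query at $x$ returns $\nabla^2f_i(x)$.

An algorithm chooses its queries and its output $\hat x$ as measurable functions of a random seed and the earlier answers. It has *budget* $(G,P,H)$ if it always makes at most $G$ single, $P$ paired and $H$ Hessian queries. It may know every problem parameter. Function values are unavailable unless stated otherwise.

### 4.3 Assumptions

**Assumption 1.** Each $f_i$ is twice continuously differentiable with $\|\nabla^2f_i\|\le L$, and $f(0)-\inf f\le\Delta$.

**Assumption 2.** Each $\nabla^2f_i$ is $L_h$-Lipschitz. The value $L_h=\infty$ imposes no condition.

**Assumption 3.** The noise satisfies $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2$.

**Assumption 4.** The compressor satisfies $\mathbb E\|\mathcal C(v)-v\|^2\le(1-\alpha)\|v\|^2$ for some $\alpha\in(0,1]$ and all $v$.

For the lower bounds we take $f_1=\dots=f_n=f$ and $\xi\sim\mathcal N(0,\sigma^2I/d)$. These instances satisfy the mean-squared smoothness assumption of Sadiev et al. (2025a) with constant $L$, and their noise assumption with $\sigma_g=\sigma$ and $\sigma_h=0$.

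We call an algorithm *$\varepsilon$-accurate* if, with this noise, $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ for every $d$ and every $f$ satisfying Assumptions 1 and 2. Throughout, $\Delta,L,L_h,\sigma,\varepsilon>0$ and
$$A=\frac{\Delta L}{\varepsilon^2},\qquad A_h=\frac{\Delta\sqrt{L_h}}{\varepsilon^{3/2}},\qquad B=\frac{\sigma^2}{\varepsilon^2}.$$

## 5 EF21 Methods and Their Queries

With $g^t=\frac1n\sum_i g_i^t$, the methods of Sadiev et al. (2025a) iterate
$$
\begin{aligned}
x^{t+1}&=x^t-\gamma_t\,g^t/\|g^t\|,\\
v_i^{t+1}&=(1-\eta_t)(v_i^t+\delta_i^t)+\eta_t\nabla f_i(z^{t+1};\xi_i^{t+1}),\\
g_i^{t+1}&=g_i^t+\mathcal C(v_i^{t+1}-g_i^t).
\end{aligned}\tag{1}
$$
Write $s^t=x^{t+1}-x^t$. Except for IGT, $z^{t+1}=x^{t+1}$.

- **SGDM** takes $\delta_i^t=0$. **IGT** also takes $\delta_i^t=0$, with $z^{t+1}=x^{t+1}+\frac{1-\eta_t}{\eta_t}s^t$. Both make single queries.
- **RHM** takes $\delta_i^t=\nabla^2f_i(x^t+qs^t)s^t$ with $q$ uniform on $[0,1]$. **HM** uses $q=1$. Both make single and Hessian queries.
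- **MVR** (STORM) takes $\delta_i^t=\nabla f_i(x^{t+1};\xi_i^{t+1})-\nabla f_i(x^t;\xi_i^{t+1})$. It makes paired queries.

## 6 Complexity Theorems

**Polyak and IGT momentum.** We begin with algorithms that use no Hessians.

**Theorem 1.** *Let $L_h\in(0,\infty]$ and $\min\{A,A_h\}\ge C$. Every $\varepsilon$-accurate algorithm with budget $(G,P,0)$ satisfies*
$$\frac GB+P\ \ge\ c\min\{A,A_h\}.$$
*This holds even if each query also returns the exact values of $f$ at its points. In particular, for $P=0$,*
$$G\ge c\min\left\{\frac{\Delta L\sigma^2}{\varepsilon^4},\ \frac{\Delta\sqrt{L_h}\,\sigma^2}{\varepsilon^{7/2}}\right\}.$$

The difficulty is that Gaussian noise hides no direction completely. An algorithm can scale up a weakly correlated estimate of the next hidden direction and thereby open the next link of a standard chain. Our function switches off its most recent links when the query has a large component outside the hidden directions. The number of links switched off grows with the squared norm of that component, which keeps the smoothness constants independent of the chain length.

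**Hessian-corrected momentum.** We next allow exact Hessians.

**Theorem 2.** *Let $L_h=\infty$ and $A\ge36$. Every $\varepsilon$-accurate algorithm with budget $(G,0,H)$ satisfies*
$$G\ \ge\ cB\left(1+\frac{A^2}{A+H}\right).\tag{2}$$

The proof builds the Hessian noise into the objective. A perturbation with negligible gradient makes the exact Hessians at distinct points look like independent Gaussian observations. The resulting function is $C^\infty$, but its frequency of oscillation depends on the algorithm. In Theorems 1 and 2, dimension $O(N\log N)$ suffices, where $N=A+G+P+H$.

The next theorem shows that (2) is tight for every $H$.

**Theorem 3.** *Let $n=1$, let Assumptions 1 and 3 hold, and let $A,B\ge1$. For every $H\ge0$, some algorithm with budget $(G,0,H)$ and*
$$G\le CB\left(1+\frac{A^2}{A+H}\right)$$
*achieves $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$. The budget $(CB,CA,0)$ also suffices.*

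Thus, for $L_h=\infty$, reducing the number of single queries to $O(B)$ takes $\Theta(A)$ paired queries but $\Theta(A^2)$ exact Hessians. Reuse also has a threshold: a sufficiently small constant multiple of $A$ paired queries leaves the cost at $\Omega(AB)$.

The lower bounds in Table 1 follow because $T$ rounds contain $O(nT)$ queries, initialization included. For the third row, suppose $G,H\le N$ and $B\ge1$. Then (2) gives $N(A+N)\ge cA^2B$, and so
$$N\ge cA\sqrt B=c\,\frac{\Delta L\sigma}{\varepsilon^3}.$$
These bounds hold even with unlimited communication.

**MVR momentum.** Finally, we give the two cases in which additive noise does improve the rate.

**Theorem 4.** *Let Assumptions 1, 3 and 4 hold, with possibly different $f_i$. Run (1) from $x^0=0$ and $g_i^0=v_i^0=\nabla f_i(x^0;\xi_i^0)$, with*
$$\eta_t=\frac1{t+2},\qquad\gamma_t=\frac{\gamma_0}{\sqrt{t+1}},\qquad\gamma_0>0 .$$
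*Consider either of the following:*

*(a) MVR, with $\bar\sigma=\sigma$;*

*(b) RHM with independent interpolation points across clients, under Assumption 2 with $L_h<\infty$, and with $\bar\sigma=\sigma+L_h\gamma_0^2$.*

*Draw $\tilde x^T$ from $x^0,\dots,x^{T-1}$ with probabilities proportional to $\gamma_t$. Then*
$$\mathbb E\|\nabla f(\tilde x^T)\|\le\frac1{\sqrt T}\left[\frac\Delta{\gamma_0}+\left(\frac{5L\gamma_0}\alpha+\frac{2\bar\sigma}{\sqrt n}\right)(1+\log T)+\frac{24\bar\sigma}\alpha\right].$$

The schedules use no problem parameters, and the initialization costs one uncompressed message per client. The exponent $1/2$ is optimal by Lemma 8. Part (a) and Theorem 2 separate MVR from Hessian correction. Part (b) shows that the condition $L_h=\infty$ in Theorem 2 cannot be dropped.

## 7 Conclusion

Under additive Gaussian noise, the exponents that Sadiev et al. (2025a) obtain for SGDM, IGT and RHM are optimal among all algorithms with the same queries and smoothness assumptions. The exponent for MVR improves from $1/3$ to $1/2$. When only the gradient is Lipschitz, a second gradient on the same sample is therefore more useful in the worst case than an exact Hessian.

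**Future work.** Our lower bounds use high dimension, and they do not address logarithmic factors or the dependence on $\alpha$. The proof of Theorem 2 does not cover function values or paired queries, since either can reveal the scale of the perturbation. The joint trade-off among all three kinds of query remains open.

# Supplementary Materials

## A Key Inequalities

We use the following standard facts.

**(F1)** If $u$ is uniform on the unit sphere of $\mathbb R^m$ and $\|e\|\le1$, then $\mathbb P(\langle u,e\rangle\ge\tau)\le e^{-m\tau^2/2}$ for $\tau>0$ (Ball, 1997).

**(F2)** If $p,q$ are Gaussian densities with the same covariance $\Sigma$ and means differing by $D$, then $\int p^2/q=\exp\langle D,\Sigma^{-1}D\rangle$.

**(F3)** A nonnegative function $w\in C^2(\mathbb R)$ satisfies $(w')^2\le2\|w''\|_\infty w$.

**(F4)** The partial sums $S_1,\dots,S_m$ of independent symmetric random vectors in a normed space satisfy Lévy's inequality $\mathbb P(\max_l\|S_l\|\ge r)\le2\mathbb P(\|S_m\|\ge r)$ (Ledoux and Talagrand, 1991).

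**(F5)** If $\nabla f$ is $L$-Lipschitz and $x^+=x-\gamma g/\|g\|$, then (Cutkosky and Mehta, 2020; Sadiev et al., 2025a)
$$\gamma\|\nabla f(x)\|\le f(x)-f(x^+)+2\gamma\|g-\nabla f(x)\|+L\gamma^2/2 .$$

We also use the random symmetric matrix
$$Z=\frac1{\sqrt d}\left(\frac{X+X^\top}{\sqrt2}+g_0I\right),\tag{3}$$
where $g_0$ and the entries of $X\in\mathbb R^{d\times d}$ are independent standard Gaussians.

**Lemma 1.** *We have $\mathbb P(\|Z\|\ge5)\le e^{-d/6}$. If $p,q$ are the densities of $D+sZ$ and $sZ$, with $D$ symmetric, then $\int p^2/q\le\exp(d\|D\|_F^2/s^2)$.*

*Proof.* Since $\mathbb E\|X\|\le2\sqrt d$ (Vershynin, 2018), we have $\mathbb E\|Z\|\le4$. The norm $\|Z\|$ is $\sqrt{3/d}$-Lipschitz in $(X,g_0)$, so Gaussian concentration gives the first claim. The covariance of $(Z_{ij})_{i\le j}$ is at least $I/d$, so (F2) gives the second. ∎

The next lemma says that a few exact linear measurements do not locate a random direction.

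**Lemma 2.** *Let $u$ be uniform on the unit sphere of $\mathbb R^m$, and let $M\le m$. Suppose that each of $x_1,\dots,x_M$ is a function of the inner products of $u$ with its predecessors. Then*
$$\mathbb P\big(\exists r:\ x_r\ne0,\ \langle u,x_r\rangle\ge\tau\|x_r\|\big)\le5^Me^{-m\tau^2/8}.$$

*Proof.* Orthonormalize the points to $e_1,\dots,e_M$, choosing a new direction whenever a point is already in the span. Given $\langle u,e_1\rangle,\dots,\langle u,e_{r-1}\rangle$, the vector $e_r$ is determined, and the remaining component of $u$ is uniform on a sphere in the orthogonal complement. By induction, $(\langle u,e_r\rangle)_{r\le M}$ has the law of the first $M$ coordinates of $u$.

On the event in question, this vector has norm at least $\tau$. It then has inner product at least $\tau/2$ with some point of a fixed $1/2$-net of the unit sphere of $\mathbb R^M$. There is such a net with at most $5^M$ points. Apply (F1) to each of them. ∎

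## B The Hard Function

### B.1 Construction

Fix a nondecreasing $C^\infty$ function $\theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$\psi(t)=\theta(t-2),\qquad\Psi(t)=\theta(t-3),\qquad\Phi(t)=7\int_{-\infty}^t\theta(s+2)\theta(5-s)\,ds,$$
$$b(t)=t^2\theta(t-1)\theta(6-t),\qquad W(t)=t^2-b(t).$$
These functions have the following properties:

- $0\le\Phi\le49$, with $\Phi'=7$ on $[-1,4]$ and $\Phi'=0$ outside $(-2,5)$;
- $0\le b\le36$, with $b=0$ on $(-\infty,1]$;
- $0\le W(t)\le t^2$, with $W=0$ on $[2,5]$.

Fix the universal constant
$$\Lambda=\max\{5,\ 392\|\theta'\|_\infty\|W''\|_\infty\}.$$

Let $u_1,\dots,u_K\in\mathbb R^d$ be orthonormal, and let $\Pi_k$ project onto the orthogonal complement of $u_1,\dots,u_{k-1}$. For $k\le K$ and $(x,t)\in\mathbb R^d\times\mathbb R$, put $y_0=4$, $y_i=\langle u_i,x\rangle$ for $1\le i<k$, and $y_k=t$. Define
$$\rho=\|x\|^2-\sum_{i=1}^kb(y_i),\qquad m_j=1+\sum_{i=j}^k\psi(y_i),$$
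$$a_j=\Psi(y_{j-1})\Phi(y_j),\qquad\chi_j=\theta\Big(2-\frac\rho{\Lambda m_j}\Big),$$
and
$$\tilde F_k(x,t)=\frac12\|x\|^2-\sum_{j=1}^k\chi_ja_j,\qquad F_k(x)=\tilde F_k(x,\langle u_k,x\rangle).\tag{4}$$

The function $\tilde F_k$ depends only on $u_1,\dots,u_{k-1}$. The hard function is $F_K$, and
$$F_K(0)-\inf F_K\le49K.\tag{5}$$

At a given point, call link $j$ *active* if $y_{j-1}>3$. For an inactive link, $a_j$ and all its derivatives vanish. Call an active link *critical* if $1<\rho/(\Lambda m_j)<2$. For the other active links, all derivatives of $\chi_j$ vanish.

Put $\mu=\rho/\Lambda$. Active links $j<j'$ satisfy $m_j-m_{j'}\ge\psi(y_{j'-1})=1$. Critical links satisfy $\mu/2<m_j<\mu$. Hence, if a critical link exists,
$$\mu>1\quad\text{and there are at most }2\mu\text{ critical links.}\tag{6}$$

### B.2 Bounding the derivatives

**Lemma 3.** *Everywhere on $\mathbb R^{d+1}$, the quantities $|\partial_t\tilde F_k|$, $\|\nabla^2\tilde F_k\|$ and $\|\nabla^3\tilde F_k\|$ are at most $C$. Consequently $\|\nabla^2F_k\|,\|\nabla^3F_k\|\le C$.*

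*Proof.* Fix a point and a critical link $j$. Since
$$\rho=\|\Pi_kx\|^2+\sum_{i<k}W(y_i)-b(t),$$
(F3) gives $\|\nabla\rho\|^2\le C(\rho+36)+C\le C\mu$. It also gives $\|\nabla m_j\|^2\le Cm_j\le C\mu$. Both functions are separable in orthonormal coordinates, so their second and third derivatives have norm at most $C$. Also $|\partial_t\rho|,|\partial_tm_j|\le C$.

Freeze $\mu$ at its value at the point, and write $\chi_j=\theta(2-r/s)$ with $r=\rho/(\Lambda\mu)$ and $s=m_j/\mu$. At the point, $r=1$ and $s\in(1/2,1)$. The chain rule therefore gives
$$\|\nabla\chi_j\|\le C\mu^{-1/2},\qquad|\partial_t\chi_j|+\|\nabla^2\chi_j\|+\|\nabla^3\chi_j\|\le C\mu^{-1}.$$
Among the $a_j$, only $a_k$ depends on $t$. Together with (6), this bounds $\partial_t\tilde F_k$.

For a unit vector $v\in\mathbb R^{d+1}$, put $\nu_j=|\partial_vy_{j-1}|+|\partial_vy_j|$. Then $\sum_j\nu_j^2\le4$, and $|\partial_v^qa_j|\le C\nu_j^q$ for $q\le3$. For $p\in\{2,3\}$, the Leibniz rule gives
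$$\Big|\partial_v^p\sum_j\chi_ja_j\Big|\le C\sum_j\nu_j^p+C\sum_{j\text{ critical}}\big(\mu^{-1/2}\nu_j+\mu^{-1}\big)\le C,$$
by (6) and Cauchy–Schwarz. Finally, $F_k$ is the composition of $\tilde F_k$ with a linear map of norm $\sqrt2$. ∎

### B.3 Bounding the gradient from below

In the rest of this section, $y_i=\langle u_i,x\rangle$ for all $1\le i\le K$.

**Lemma 4.** *If $y_K<4$, then $\|\nabla F_K(x)\|\ge1/2$.*

*Proof.* Let $x^\perp$ be the component of $x$ orthogonal to all the $u_i$, so that $\rho=\|x^\perp\|^2+\sum_iW(y_i)$. Put $\Theta=-\sum_ja_j\,\partial\chi_j/\partial\rho$. By (6),
$$0\le\Theta\le196\|\theta'\|_\infty/\Lambda .$$
Since $W'(0)=0$, the choice of $\Lambda$ gives $\Theta|W'(y)|\le|y|/2$.

The component of $\nabla F_K$ orthogonal to all the $u_i$ is $(1+2\Theta)x^\perp$. The other components are
$$D_i:=\langle\nabla F_K,u_i\rangle=y_i+\Theta W'(y_i)-p_i=\kappa_iy_i-p_i,$$
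where $\kappa_i\in[1/2,3/2]$ and
$$p_i=\chi_i\Psi(y_{i-1})\Phi'(y_i)+\chi_{i+1}\Psi'(y_i)\Phi(y_{i+1})+\psi'(y_i)\sum_{j\le i}a_j\frac{\partial\chi_j}{\partial m_j}.$$
The middle term is absent for $i=K$. All three terms are nonnegative. Moreover, $p_i=0$ if $y_i\notin(-2,5)$, and also if $y_i\le2$ and link $i$ is inactive.

Suppose that $\|\nabla F_K(x)\|<1/2$. Then every $y_i$ lies in $(-2,5)$. Let $j$ be the first index with $y_j<4$.

We first show that $\chi_j=1$. Only indices with $y_i<2$ contribute to $\sum_iW(y_i)$, and all of them satisfy $i\ge j$. An inactive such index contributes at most $y_i^2\le4D_i^2$. An active one contributes at most $4$, and there are at most $m_j$ active links with $i\ge j$. Therefore
$$\rho\le4\|\nabla F_K(x)\|^2+4m_j\le5m_j\le\Lambda m_j .$$

Thus $\chi_j=\Psi(y_{j-1})=1$, and $p_j\ge\Phi'(y_j)$. If $y_j\le-1$, then $D_j\le-1/2$. If $-1<y_j<4$, then $D_j\le6-7=-1$. Both cases are contradictions. ∎

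### B.4 Locality

Define
$$R^2=36K+2\Lambda(K+1),\qquad E_k=\{x:\ y_k\ge3,\ \|\Pi_kx\|^2\le2\Lambda+36\}.$$

**Lemma 5.** *(a) If $\|x\|>R$, every $F_k$ equals $\frac12\|\cdot\|^2$ near $x$.*

*(b) If $k<K$, $x\notin E_k$, and $y_i<1$ for all $i>k$, then $F_K=F_k$ near $x$.*

*Proof.* In (a), $\rho>2\Lambda(K+1)\ge2\Lambda m_j$, so every $\chi_j$ vanishes nearby.

In (b), the functions $b(y_i)$, $\psi(y_i)$ and $\Psi(y_i)$ vanish nearby for $i>k$. Thus, near $x$,
$$F_k-F_K=\theta(2-\rho/\Lambda)\,\Psi(y_k)\,\Phi(y_{k+1}).$$
Since $x\notin E_k$, either $y_k<3$ or $\rho\ge\|\Pi_kx\|^2-36>2\Lambda$. In both cases the product vanishes nearby. ∎

## C Lower Bound with Noisy Derivatives

We first study an auxiliary *noisy model*. Single and paired queries have noise $\mathcal N(0,s_g^2I/d)$. A Hessian query returns $\nabla^2F_K(x)+s_hZ$, with a new copy of (3). Every query also returns the exact function values at its points.

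**Proposition 1.** *There is a universal $c_0>0$ with the following property. Let $M=G+2P+H+1$, and suppose that*
$$P+\frac{Gs_g^{-2}+Hs_h^{-2}}{c_0}\le K-2,\qquad d\ge C\big(M+K\log(KM)\big).\tag{7}$$
*Let $(u_1,\dots,u_K)$ be a uniformly random orthonormal frame. Then every algorithm with budget $(G,P,H)$ in the noisy model satisfies*
$$\mathbb P\big(\|\nabla F_K(\hat x)\|\ge1/2\big)\ge3/4 .$$

We prove this in four steps.

### C.1 An idealized run

Give single, Hessian and paired queries the weights $s_g^{-2}$, $s_h^{-2}$ and $c_0$, respectively. Split the queries into consecutive phases. A phase ends with the query that brings its total weight to at least $c_0$. Whether a query ends its phase is thus known before it is answered. By (7), every query belongs to a phase $k\le K-1$.

In the *idealized run*, queries in phase $k$ are answered using $F_k$ in place of $F_K$. Let $\mathbb P$ be the law of this run together with the frame. We bound the probabilities of two kinds of bad event.

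### C.2 Error bound I: later directions

Let $\mathcal B_0$ be the event that some query point $x$ of some phase $k$ has $\|x\|\le R$ and $\langle u_i,x\rangle\ge1$ for an $i>k$. For this event only, count the output as a point of phase $K-1$.

The run up to the end of phase $k$ depends on the frame only through $u_1,\dots,u_k$. Given these, each later $u_i$ is uniform on the unit sphere of their orthogonal complement. By (F1), and since $R^2\le CK$,
$$\mathbb P(\mathcal B_0)\le MK\exp\Big(-\frac{d-K}{2R^2}\Big)\le\frac18 .$$

### C.3 Error bound II: the current direction

For $1\le k<K$, let $\mathcal B_k$ be the event that some query point of phase $k$ lies in $E_k$.

Stop the run when the query that ends phase $k$ is issued, before it is answered, or when the algorithm halts. The stopped run determines $\mathcal B_k$. Its answered queries in phase $k$ have total weight less than $c_0$, so none of them is paired.

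Define a second law $\mathbb Q$ for the stopped run and the frame. In phase $k$, replace the means $\nabla F_k(x)$ and $\nabla^2F_k(x)$ of the noisy answers by
$$\nabla_x\tilde F_k(x,t)\quad\text{and}\quad\nabla_x^2\tilde F_k(x,t),\qquad t=\langle u_k,x\rangle .$$
Leave everything else unchanged, including the function values $\tilde F_k(x,t)$.

Under $\mathbb Q$, the answers depend on $u_k$ only through its inner products with the query points. Condition on $u_1,\dots,u_{k-1}$, the seed and the noise. Apply Lemma 2 to the points $\Pi_kx$, in dimension $d-k+1\ge d/2$, with $\tau^2=9/(2\Lambda+36)$. This gives
$$\mathbb Q(\mathcal B_k)\le5^Me^{-c_*d},\qquad c_*=\frac1{4\Lambda+72}.\tag{8}$$

We now compare the two laws. For a single query, the means differ by $(\partial_t\tilde F_k)u_k$. For a Hessian query, they differ by
$$(\nabla_x\partial_t\tilde F_k)u_k^\top+u_k(\nabla_x\partial_t\tilde F_k)^\top+(\partial_t^2\tilde F_k)u_ku_k^\top .$$
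By Lemma 3, these differences have Euclidean and Frobenius norm at most $C$, respectively.

Consider a query of weight $\omega$. Let $p,q$ be the densities of its noisy answer under $\mathbb P,\mathbb Q$, given the frame and the past. By (F2) and Lemma 1,
$$\int p^2/q\le e^{C_1d\omega}$$
for a universal $C_1$ that does not depend on $c_0$.

Let $\mathcal L_r$ be the product of the ratios $p/q$ over the first $r$ answers of phase $k$, and let $\omega_1,\dots,\omega_r$ be their weights. Then $\mathcal L_r^2\exp(-C_1d\sum_{l\le r}\omega_l)$ is a $\mathbb Q$-supermartingale. Hence the likelihood ratio $\mathcal L=d\mathbb P/d\mathbb Q$ of the stopped run satisfies $\mathbb E_{\mathbb Q}\mathcal L^2\le e^{C_1c_0d}$.

Set $c_0=c_*/(2C_1)$. Cauchy–Schwarz, (8) and (7) give
$$\mathbb P(\mathcal B_k)\le\big(\mathbb Q(\mathcal B_k)\,\mathbb E_{\mathbb Q}\mathcal L^2\big)^{1/2}\le5^{M/2}e^{-c_*d/4}\le\frac1{8K}.$$

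### C.4 Returning to the true run

With probability at least $3/4$, no bad event occurs. Couple the idealized and true runs using the same frame, seed and noise. By Lemma 5 and induction over the queries, the two runs then coincide.

Their output satisfies $\|\hat x\|>R$ or $\langle u_K,\hat x\rangle<1$. Lemma 5(a) or Lemma 4 gives $\|\nabla F_K(\hat x)\|\ge1/2$. This proves Proposition 1. ∎

## D From Noisy Hessians to Exact Hessians

### D.1 A function with a nearly Gaussian Hessian

**Lemma 6.** *Let $d\ge C$ and $0<\tau<1/2$. There is a random $C^\infty$ function $\varphi$, supported in $(0,1)^d$, that always satisfies*
$$|\varphi|\le1,\qquad\|\nabla\varphi\|\le1,\qquad\|\nabla^2\varphi\|\le8 .$$
*For each fixed $x\in(\tau,1-\tau)^d$, the law of $\nabla^2\varphi(x)$ is within total variation $3e^{-d/6}$ of the law of $Z$.*

*Proof.* **Rank-one decomposition.** Let $z_1,\dots,z_m$ list the vectors $2^{-d/4}s$ for $s\in\{\pm1\}^d$, and the vectors $2^{1/4}e_i$ for the standard basis $e_1,\dots,e_d$. For independent standard Gaussians $g_l$, we claim that
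$$d^{-1/2}\sum_lg_lz_lz_l^\top\quad\text{has the law of }Z.\tag{9}$$
The functions $1$ and $s_is_j$, $i<j$, are orthonormal on $\{\pm1\}^d$. The sign vectors therefore contribute independent standard off-diagonal entries and an independent common standard diagonal entry. The basis vectors add independent diagonal entries of variance $2$. This is (3).

**Waves.** Take independent standard Gaussians $g_l,g_l'$. For deterministic frequencies $\lambda_l$ chosen below, define
$$w_l(x)=-\frac{g_l\cos(\lambda_l\langle z_l,x\rangle)+g_l'\sin(\lambda_l\langle z_l,x\rangle)}{\lambda_l^2\sqrt d}.$$
For fixed $x$, the matrices $\nabla^2w_l(x)$ are independent and distributed as the summands in (9).

Call the coefficients *admissible* if $\|z_l\|^2(g_l^2+g_l'^2)^{1/2}\le\sqrt d$ for all $l$. In that case $\|\nabla^2w_l\|\le1$ everywhere. Admissibility fails with probability at most
$$2^d\exp(-2^{d-1}/d)+de^{-d/4}\le e^{-d/6}.$$
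If it fails, set $\varphi=0$.

**Stopping large sums.** Choose a smooth $\zeta:\mathbb R^d\to[0,1]$, supported in $(0,1)^d$ and equal to $1$ on $[\tau,1-\tau]^d$. Choose a smooth function $\kappa$ from symmetric matrices to $[0,1]$, with $\kappa(Y)=1$ for $\|Y\|\le5$ and $\kappa(Y)=0$ for $\|Y\|\ge6$. For admissible coefficients, set
$$\varphi_0=0,\qquad\varphi_l=\varphi_{l-1}+\zeta\,\kappa(\nabla^2\varphi_{l-1})\,w_l,\qquad\varphi=\varphi_m .$$

Once $\lambda_1,\dots,\lambda_{l-1}$ are fixed, the multiplier $\zeta\kappa(\nabla^2\varphi_{l-1})$ and its first two derivatives are bounded uniformly over $x$ and the admissible coefficients. Both $w_l$ and $\nabla w_l$ tend to zero uniformly as $\lambda_l\to\infty$. We can therefore choose $\lambda_l$ so that $\varphi_l-\varphi_{l-1}$ and its gradient are bounded by $1/m$, and
$$\big\|\nabla^2\varphi_l-\nabla^2\varphi_{l-1}-\zeta\,\kappa(\nabla^2\varphi_{l-1})\nabla^2w_l\big\|\le1/m .$$
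Where $\|\nabla^2\varphi_{l-1}\|<6$, the new Hessian has norm at most $7+1/m$. Elsewhere, its norm increases by at most $1/m$. By induction, $\|\nabla^2\varphi_l\|\le7+l/m$. This proves the three uniform bounds.

**The law at one point.** Fix $x\in(\tau,1-\tau)^d$. By (9), (F4) and Lemma 1, all partial sums of $\sum_l\nabla^2w_l(x)$ have norm less than $5$, except with probability $2e^{-d/6}$. Suppose this holds and the coefficients are admissible. By induction on $l$, every multiplier equals $1$ in a neighborhood of $x$. Hence $\nabla^2\varphi(x)=\sum_l\nabla^2w_l(x)$, and this sum has the law of $Z$. ∎

### D.2 Simulating the noisy model

**Lemma 7.** *Suppose (7) holds with $P=0$. Consider an algorithm with budget $(G,0,H)$, gradient noise $\mathcal N(0,s_g^2I/d)$, exact Hessians and no function values. There is a $C^\infty$ function $F$ with*
$$F(0)-\inf F\le50K,\qquad\|\nabla^2F\|\le C+8s_h,$$
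*on which its output satisfies $\mathbb E\|\nabla F(\hat x)\|\ge1/8$.*

*Proof.* The algorithm can store exact Hessians, so we may assume that on every transcript its Hessian query points are distinct.

Take independent copies $(\varphi_a)_{a\in\mathbb Z^d}$ of the function in Lemma 6, an independent uniform shift $v\in[0,1]^d$, and an independent random frame. For $h>0$, define
$$F(x)=F_K(x)+s_hh^2\sum_{a\in\mathbb Z^d}\varphi_a(x/h-a-v).$$
The summands are supported in disjoint cubes of side $h$. The value, gradient and Hessian of the perturbation are therefore bounded by $s_hh^2$, $s_hh$ and $8s_h$. For small $h$, the required bounds on $F$ follow from (5) and Lemma 3.

Compare three runs of the algorithm.

1. The run on $F$.
2. The run in which Hessian queries are answered from $F$ and single queries from $F_K$.
3. The run on $F_K$ in the noisy model.

In runs 1 and 2, the Gaussian answers to a given query have means within $s_hh$. The total variation between these runs is thus at most $Gs_hh\sqrt d/s_g$.

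Call a Hessian query *regular* if its cube contains no earlier Hessian query and its rescaled position in that cube lies in $(\tau,1-\tau)^d$. In run 2, condition on the frame, the shift and the past. A regular query then meets a copy $\varphi_a$ that still has its original law. By Lemma 6, its answer can be coupled with the answer in run 3, except with probability $3e^{-d/6}$.

Run 3 does not depend on $v$, $h$ or $\tau$. Let $\delta>0$ be the random minimum distance between its Hessian query points, with $\delta=\infty$ if there are fewer than two. The probability that it makes an irregular query is at most $2d\tau H+\mathbb P(\delta\le h\sqrt d)$.

The joint laws of the frame and the output in runs 1 and 3 therefore differ in total variation by at most
$$3He^{-d/6}+2d\tau H+\mathbb P(\delta\le h\sqrt d)+Gs_hh\sqrt d/s_g .$$
The first term is at most $1/8$ by (7). Choose $\tau$ and $h$ so that the others sum to at most $1/8$, and so that $s_hh\le1/4$.

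By Proposition 1, run 1 has $\|\nabla F_K(\hat x)\|\ge1/2$ with probability at least $1/2$. On this event, $\|\nabla F(\hat x)\|\ge1/4$. Averaging over $F$ yields one fixed function with $\mathbb E\|\nabla F(\hat x)\|\ge1/8$. ∎

## E Deriving the Lower Bounds

### E.1 The cost of estimating one gradient

**Lemma 8.** *If $\min\{A,A_h\}\ge36$, every $\varepsilon$-accurate algorithm with budget $(G,P,H)$ has $G+P>B/36$.*

*Proof.* Take $d=1$, $r=\Delta/(6\varepsilon)$ and
$$f_\pm(x)=6\varepsilon\sqrt{r^2+x^2}\pm3\varepsilon x .$$
Then $f_\pm\ge0$ and $f_\pm(0)=\Delta$. Also $|f_\pm''|\le36\varepsilon^2/\Delta\le L$ and $|f_\pm'''|\le216\varepsilon^3/\Delta^2\le L_h$.

The two Hessians coincide. Each single or paired query is equivalent to one observation of $\mathcal N(\pm3\varepsilon,\sigma^2)$. If $G+P\le B/36$, Pinsker's inequality bounds the total variation between the two runs by $3\sqrt{(G+P)/B}\le1/2$.

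Since $|f_+'|+|f_-'|\ge6\varepsilon$ everywhere, the two expected gradient norms sum to at least $3\varepsilon$. One of them exceeds $\varepsilon$. ∎

### E.2 Scaling

Given $F$ with $F(0)-\inf F\le50K$, set
$$f(x)=16\varepsilon\ell\,F(x/\ell),\qquad\ell=\frac\Delta{800\varepsilon K}.$$
Then $f(0)-\inf f\le\Delta$, and
$$\|\nabla^2f\|_\infty=L\,\frac{12800K}A\,\|\nabla^2F\|_\infty,\qquad\|\nabla^3f\|_\infty=L_h\Big(\frac{3200K}{A_h}\Big)^2\|\nabla^3F\|_\infty,\tag{10}$$
where the second identity is needed only for $L_h<\infty$.

Queries to $f$ are equivalent to queries to $F$ with $s_g^2=B/256$. An expected gradient norm of at least $1/8$ on $F$ becomes at least $2\varepsilon$ on $f$. Below, we always choose $d$ large enough for (7).

### E.3 Proof of Theorem 1

Take $F=F_K$ with $K=\lfloor c_1\min\{A,A_h\}\rfloor$. For a small universal $c_1$, Lemma 3 and (10) give Assumptions 1 and 2. The hypothesis of the theorem ensures $K\ge4$.

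By Proposition 1 and averaging over the frame, an $\varepsilon$-accurate algorithm must violate the first inequality in (7). Thus
$$P+\frac{256\,G}{c_0B}>K-2\ge\frac K2,$$
which proves the theorem. ∎

### E.4 Proof of Theorem 2

Put $c_3=1/204800$ and
$$K=\Big\lfloor\frac{c_2A^2}{A+H}\Big\rfloor,$$
where $c_2\le c_0c_3^2/4$ is a small universal constant. If $K<4$, then $A^2/(A+H)<4/c_2$, and Lemma 8 proves (2).

Suppose $K\ge4$, and set $s_h=c_3A/K$. Since $K\le c_2A$, any function from Lemma 7 scales under (10) to one with
$$\|\nabla^2f\|\le L\,(12800\,c_2C+1/2)\le L$$
when $c_2$ is small enough. Since $HK\le c_2A^2$, we also have
$$\frac H{c_0s_h^2}=\frac{HK^2}{c_0c_3^2A^2}\le\frac K4 .$$
By Lemma 7, an $\varepsilon$-accurate algorithm must violate the first inequality in (7). Hence
$$\frac{256\,G}{c_0B}>K-2-\frac K4\ge\frac K4,$$
which gives (2). ∎

## F Upper Bounds

### F.1 Proof of Theorem 3

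We use the recursive Hessian-vector estimator of Arjevani et al. (2020), with the random interpolation of Salehkaleybar et al. (2022). Set
$$\gamma=\frac\varepsilon{8L},\qquad T=\lceil32A\rceil,\qquad m=\lfloor H/T\rfloor .$$
Iterate $x^{t+1}=x^t-\gamma v^t/\|v^t\|$ from $x^0=0$, and write $s^t=x^{t+1}-x^t$.

If $m+1$ divides $t$, let $v^t$ be the average of $\lceil64B\rceil$ single queries at $x^t$. Otherwise, draw independent uniform $q_l\in[0,1]$ and set
$$v^t=v^{t-1}+\frac1m\sum_{l=1}^m\nabla^2f(x^{t-1}+q_ls^{t-1})s^{t-1}.$$
Given the past, this correction has mean $\nabla f(x^t)-\nabla f(x^{t-1})$ and variance at most $L^2\gamma^2/m$. At most $m$ corrections follow each reset, so
$$\mathbb E\|v^t-\nabla f(x^t)\|^2\le\varepsilon^2/64+L^2\gamma^2=\varepsilon^2/32 .$$
By (F5), a uniformly chosen iterate among $x^0,\dots,x^{T-1}$ has expected gradient norm at most
$$\varepsilon/4+2\varepsilon/\sqrt{32}+\varepsilon/16<\varepsilon .$$

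The method uses at most $mT\le H$ Hessians and $\lceil64B\rceil\lceil T/(m+1)\rceil$ single queries. Since $m+1\ge\max\{1,H/T\}$, this proves the first claim.

For the second claim, reset only at $t=0$. Obtain each later gradient difference exactly from one paired query. The same error bound then holds. ∎

### F.2 Proof of Theorem 4

**Error bound I: momentum.** Let $e_i^t=v_i^t-\nabla f_i(x^t)$. By (1),
$$(t+2)e_i^{t+1}=(t+1)e_i^t+r_i^{t+1},$$
where
$$r_i^{t+1}=\xi_i^{t+1}+(t+1)\big(\delta_i^t-\nabla f_i(x^{t+1})+\nabla f_i(x^t)\big).$$
For MVR, the second term of $r_i^{t+1}$ is zero. For RHM, it has conditional mean zero and norm at most $(t+1)L_h\gamma_t^2=L_h\gamma_0^2$.

In both cases, given the past, the $r_i^{t+1}$ are centered, independent across clients, and have second moment at most $\bar\sigma^2$. Hence
$$\mathbb E\|e_i^t\|^2\le\frac{\bar\sigma^2}{t+1},\qquad\mathbb E\Big\|\frac1n\sum_ie_i^t\Big\|^2\le\frac{\bar\sigma^2}{n(t+1)}.$$

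**Error bound II: compression.** We have
$$v_i^{t+1}-v_i^t=\nabla f_i(x^{t+1})-\nabla f_i(x^t)+\frac{r_i^{t+1}-e_i^t}{t+2}.$$
Let $V_t=\frac1n\sum_i\mathbb E\|g_i^t-v_i^t\|$, so that $V_0=0$. As in Sadiev et al. (2025a), Assumption 4 and Jensen's inequality give
$$V_{t+1}\le\sqrt{1-\alpha}\,\Big(V_t+L\gamma_t+\frac{2\bar\sigma}{t+1}\Big).$$
The stepsizes decrease, $\sum_{j\ge1}(1-\alpha)^{j/2}\le2/\alpha$, and $\sum_{t\ge0}(t+1)^{-3/2}\le3$. With $\lambda=1+\log T$, unrolling the recursion yields
$$\sum_{t<T}\gamma_tV_t\le\frac2\alpha\big(L\gamma_0^2\lambda+6\gamma_0\bar\sigma\big).$$

**Deriving the convergence rate.** Summing (F5) and inserting the two error bounds gives
$$\sum_{t<T}\gamma_t\,\mathbb E\|\nabla f(x^t)\|\le\Delta+\frac{L\gamma_0^2\lambda}2+\frac{2\gamma_0\bar\sigma\lambda}{\sqrt n}+\frac4\alpha\big(L\gamma_0^2\lambda+6\gamma_0\bar\sigma\big).$$
Dividing by $\sum_{t<T}\gamma_t\ge\gamma_0\sqrt T$ completes the proof. ∎
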